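\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Accelerating finitely convergent projection methods via random perturbations, with nearly matching lower bounds in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level set scheme for convex optimization needs points that satisfy all of its constraints exactly. Suppose that $m$ closed convex sets in $\R^n$ contain a common ball of radius $\rho$ whose center is within distance $R$ of the starting point, where $R$ and $\rho$ are known, and let $\kappa=R/\rho$. Classical finitely convergent projection methods find a common point in $O(\kappa^2)$ sweeps over the sets.

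We show that random perturbations reduce this to about $\kappa^{2/3}$ sweeps when $m\ge\kappa^{4/3}$, up to logarithmic factors. Our method uses only membership tests and separating half-spaces, such as those given by subgradients. It needs no metric projections onto the sets, no Lipschitz constants and no point at which the constraint functions are negative. With probability at least $1/2$ it finds an exactly feasible point after
\[
m\min\{\kappa^2,(\kappa\ln n)^{2/3}\}+\kappa^2
\]
oracle calls, up to a factor $O(\ln^{7/3}(m\kappa))$.

For $m\ge2$, $\kappa\ge4$ and $n\ge(256\kappa^2\ln(m\kappa))^2$, every randomized method needs a constant fraction of the displayed number of calls. For $n\ge m\kappa^2$, every deterministic method needs $\Omega(m\kappa^2)$ calls, even with metric projections. The same holds for randomized methods that stay in the span of the earlier projection steps.

\medskip
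\noindent\textbf{Keywords} Projection methods $\cdot$ finite convergence $\cdot$ random perturbations $\cdot$ surrogate constraints $\cdot$ oracle complexity

\noindent\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 68W20 $\cdot$ 90C25 $\cdot$ 90C60
\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is the convex program
\begin{equation}\label{eq:opt}
\text{minimize } f(x)\quad\text{subject to}\quad \varphi_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
with convex functions $f,\varphi_i:\R^n\to\R$. The \emph{level set scheme} of Gibali, K\"ufer, Reem and S\"uss \cite{gkrs} adds a constraint $f(x)\le t$, solves the resulting \emph{convex feasibility problem} (CFP), and then lowers $t$. Its convergence theory requires a solver that reaches an exactly feasible point in finitely many steps.

Bonacker, Gibali and K\"ufer \cite{bgk} used this scheme with cyclic and simultaneous subgradient projections in radiation therapy planning. To counter zigzagging, they perturbed the iterates by heavy ball steps and by surrogate constraint steps derived from \cite{dudek}. They proved estimates for a single perturbed step, observed substantial savings in experiments, and noticed that the benefit depends on the control sequence. Their work raises a global question: \emph{by how much can perturbations and the choice of control shorten the time needed to reach exact feasibility?}

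Finitely convergent projection methods usually assume that the feasible set has interior points; see \cite{dpi,polyak}, the general framework in \cite{krz}, and the recent paper \cite{gbh}. If the feasible set contains a ball of radius $\rho$ centered within distance $R$ of the starting point, the natural condition number is $\kappa=R/\rho$. The perceptron argument \cite{novikoff,polyak} gives termination after $O(\kappa^2)$ sweeps. For general convex sets given by separating half-spaces, we know of no earlier bound with a smaller power of $\kappa$ in the number of sweeps, except for bounds that grow polynomially with $n$, such as those of cutting plane methods.

More is known when more information is available. For explicit linear inequalities, the smooth perceptron \cite{sp} needs $O(\kappa\sqrt{\ln m})$ matrix--vector products, and the optimal deterministic number is $\kappa^{2/3}$ up to logarithms; see \cite{ks} and the references there. The closest result to ours concerns the maximum of $m$ Lipschitz convex functions. It is due to Carmon, Jambulapati, Jin and Sidford \cite{cjjs} and was sharpened by Asi et al.\ \cite{asi}. If the $\varphi_i$ are $G$-Lipschitz and some point within distance $R$ satisfies $\max_i\varphi_i\le-\sigma<0$, it gives a feasible point after
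\[
m(GR/\sigma)^{2/3}+(GR/\sigma)^2
\]
evaluations, up to logarithms. This approach relies on function values to measure how deep a point lies inside a constraint. The ratio $GR/\sigma$ can be arbitrarily larger than $\kappa$. For the dose constraints in \cite{bgk} it is not even defined, because these functions are averages of squared violations and are never negative.

In this paper a constraint only reports whether a point satisfies it and, if not, returns a separating half-space. We show that in high dimension the randomized complexity of exact feasibility is
\begin{equation}\label{eq:F}
F(m,\kappa,n):=m\min\{\kappa^2,(\kappa\ln n)^{2/3}\}+\kappa^2,
\end{equation}
up to a factor $O(\ln^{7/3}(m\kappa))$ that does not depend on $n$. The upper bound holds for all $n\ge10$, given $R$ and $\rho$. The lower bound holds for $m\ge2$, $\kappa\ge4$ and $n\ge(256\kappa^2\ln(m\kappa))^2$. Thus, if $m\ge\kappa^{4/3}$ and $n$ is polynomial in $m$ and $\kappa$, the number of sweeps drops from $\kappa^2$ to $\kappa^{2/3}$, up to logarithms.

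The first term of \eqref{eq:F} remains a lower bound when metric projections are available. Moreover, for $n\ge m\kappa^2$ the order $m\kappa^2$ cannot be improved by any deterministic method, nor by any randomized method that only combines earlier projection steps linearly. The perturbations of \cite{bgk} are of this kind. To shorten the worst-case time to exact feasibility, one has to perturb in new, random directions.

Our method has three ingredients. The first is a Gaussian perturbation of the query points, combined with a sequence of homotheties, which turns approximate feasibility into exact feasibility. The second is a surrogate constraint step in the form due to Haugazeau \cite{haugazeau}, which Li and Long \cite{ll} used for the perceptron. The third is a control sequence drawn by the bandit algorithm of \cite{auer}. Reweighting violated constraints is the idea behind Clarkson's algorithm \cite{clarkson}, and Shalev-Shwartz and Wexler \cite{ssw} coupled bandit weights with an online learner to minimize a maximal loss. The new points are the first ingredient and a way of obtaining the exponent $2/3$ from the other two, without momentum or function values.

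Section \ref{sec:prelim} fixes the model and collects the tools. Section \ref{sec:pert} develops the method, bounds its running time and applies it to \eqref{eq:opt}. Section \ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Let $I=\{1,\dots,m\}$ and let $C_i\subseteq\R^n$, $i\in I$, be closed and convex. The CFP is to find a point of $C:=\bigcap_{i\in I}C_i$. We write $B(x,s)$ for the closed Euclidean ball and $P_K$ for the metric projection onto $K$. Throughout, $n\ge10$. We are given a starting point $x^0$ and numbers $R\ge\rho>0$ such that, for some unknown $z$,
\begin{equation}\label{eq:ball}
B(z,\rho)\subseteq C,\qquad \|x^0-z\|\le R.
\end{equation}
We put $\kappa:=R/\rho$.

\begin{definition}
A \emph{separation oracle} receives a pair $(i,x)$. If $x\in C_i$, it says so. Otherwise it returns a unit vector $a$ with
\begin{equation}\label{eq:sep}
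\ip{a}{\xi-x}\le0\qquad\text{for all }\xi\in C_i.
\end{equation}
The choice of $a$ may depend on all earlier calls. A \emph{projection oracle} receives $(i,x)$ and returns $P_{C_i}(x)$.
\end{definition}

If $C_i=\{x:\varphi_i(x)\le0\}$, a normalized subgradient of $\varphi_i$ at $x\notin C_i$ satisfies \eqref{eq:sep}. So does the normalized vector $x-P_{C_i}(x)$. Hence one subgradient projection, or one metric projection, provides one separation call. We count calls, refer to $m$ calls as a \emph{sweep}, and assume exact real arithmetic.

The benchmark is the following classical estimate.

\begin{proposition}\label{prop:classical}
Query the sets cyclically at the current point $x$, starting from $x^0$, and replace $x$ by $x-\rho a$ whenever a vector $a$ is returned. Under \eqref{eq:ball}, a point of $C$ is found and verified within $m(\kappa^2+1)$ calls.
\end{proposition}

\begin{proof}
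Taking $\xi=z+\rho a$ in \eqref{eq:sep} gives $\ip{a}{x-z}\ge\rho$. Each correction therefore lowers $\|x-z\|^2$ by at least $\rho^2$, and at most $\kappa^2$ sweeps contain a correction.
\end{proof}

By $\zeta$ we denote a standard Gaussian vector in $\R^n$, and by $\Phi$ the standard normal distribution function. Recall that $\Phi(1)<0.9$ and $1-\Phi(h)\le e^{-h^2/2}$ for $h\ge0$. We use four standard facts.
\begin{enumerate}
\item[(F1)] The convolution of two log-concave functions is log-concave \cite{prekopa}.
\item[(F2)] If $A$ is closed and $\Prob(\zeta\in A)\ge\Phi(c)$, then $\Prob(\zeta\in A+B(0,h))\ge\Phi(c+h)$ for all $h\ge0$ \cite{borell}.
\item[(F3)] A nonnegative supermartingale with initial value $1$ ever exceeds $e^L$ with probability at most $e^{-L}$ (Ville's inequality).
\item[(F4)] If $u$ is uniform on the unit sphere of a $d$-dimensional subspace, $\|x\|\le b$ and $h>0$, then $\Prob(\ip ux\ge h)\le\exp(-dh^2/(2b^2))$ \cite[Lemma 2.2]{ball}.
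\end{enumerate}

\section{Random perturbation of a surrogate constraint method}\label{sec:pert}

The method keeps two points. The point $x$ approaches the feasible set. The point $v$ is an estimate of the center $z$, and the oracle is called at random perturbations of $(1-\theta)x+\theta v$. We first study the three ingredients separately and then combine them. Throughout this section
\[
r:=\rho/4 .
\]

\subsection{The Gaussian perturbation}

\begin{definition}
The \emph{core} of a closed convex set $K$ at scale $s>0$ is
\[
K[s]:=\{y\in\R^n:\ \Prob(y+s\zeta\in K)\ge0.9\}.
\]
\end{definition}

\begin{lemma}\label{lem:core}
The set $K[s]$ is closed and convex. Every $y\in K[s]$ satisfies
\begin{enumerate}
\item[(a)] $B(y,s)\subseteq K$;
\item[(b)] $\Prob\bigl(y+(s/\lambda)\zeta\notin K\bigr)\le e^{-\lambda^2/2}$ for all $\lambda\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $y\mapsto\Prob(y+s\zeta\in K)$ is the convolution of the indicator of $K$ with a Gaussian density. It is continuous, and it is log-concave by (F1). This proves the first claim.

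If some point of $B(y,s)$ lay outside $K$, there would be a unit vector $a$ with $\ip a{\xi-y}\le s$ for all $\xi\in K$. Then $\Prob(y+s\zeta\in K)\le\Phi(1)<0.9$. This proves (a).

The convex set $A=(K-y)/s$ therefore contains $B(0,1)$, so that
\[
\lambda A=A+(\lambda-1)A\supseteq A+B(0,\lambda-1).
\]
Since $\Prob(\zeta\in A)\ge\Phi(1)$, (F2) gives $\Prob(\zeta\in\lambda A)\ge\Phi(\lambda)$. This proves (b).
\end{proof}

\begin{definition}\label{def:test}
Fix $x\in\R^n$, $\theta\in(0,1]$, $s>0$ and $q\in\mathbb N$. To \emph{test} $v$ against $C_i$, call the oracle for $C_i$ at
\begin{equation}\label{eq:query}
(1-\theta)x+\theta v+s\zeta
\end{equation}
up to $q$ times, each time with a fresh $\zeta$. If a call returns a vector $a$, the test stops and returns $a$. If all $q$ points lie in $C_i$, the test \emph{accepts}.
\end{definition}

The perturbation $s\zeta$ will be far longer than the accuracy we aim at, and the oracle may return a vector that is strongly correlated with it. The next lemma shows why this does no harm. We add the same perturbation to the points with which we compare, and it cancels.

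\begin{lemma}\label{lem:cut}
Suppose that the call at \eqref{eq:query} returns $a$, that $\|s\zeta\|\le\rho/2$, and that some point $p$ satisfies
\[
p+s\zeta\in C_i,\qquad (1-\theta)\|p-x\|\le\theta r .
\]
Then
\begin{equation}\label{eq:valid}
\ip a{z-v}\le-r .
\end{equation}
\end{lemma}

\begin{proof}
The point $z+s\zeta+2ra$ lies in $B(z,\rho)\subseteq C_i$. By convexity,
\[
\xi:=(1-\theta)(p+s\zeta)+\theta(z+s\zeta+2ra)\in C_i .
\]
Now \eqref{eq:sep}, applied at the point \eqref{eq:query}, gives
\[
0\ge(1-\theta)\ip a{p-x}+\theta\ip a{z-v}+2\theta r\ge\theta\bigl(\ip a{z-v}+r\bigr).\qedhere
\]
\end{proof}

\subsection{The surrogate constraint step}

The run of the method is divided into \emph{passes}. At the start of each pass, the current value of $v$ is stored as the \emph{anchor} $b$. The half-spaces found during the pass are summarized by the surrogate constraint
\[
H(b,v):=\{\xi:\ \ip{\xi-v}{b-v}\le0\},
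\]
which is all of $\R^n$ when $v=b$. Whenever a test returns $a$, we replace $v$ by
\begin{equation}\label{eq:step}
v^+:=P_{H(b,v)\cap G}(b),\qquad G:=\{\xi:\ \ip a{\xi-v}\le-r\}.
\end{equation}
This projection onto two half-spaces takes $O(n)$ operations. Given a threshold $\Delta>0$, we call a completed pass \emph{quiet} if $\|v-b\|\le\Delta$ at its end.

\begin{lemma}\label{lem:step}
Suppose that $v$ starts at $x^0$ and is changed only by steps \eqref{eq:step} that satisfy \eqref{eq:valid}. Then all steps are well defined, and the following hold.
\begin{enumerate}
\item[(a)] Within a pass, $\|v-b\|$ is nondecreasing.
\item[(b)] There are at most $16\kappa^2$ steps, and their total length is at most $16\kappa^2r$.
\item[(c)] At most $R^2/\Delta^2$ completed passes are not quiet.
\end{enumerate}
\end{lemma}

\begin{proof}
At the start of a pass, $z\in H(b,v)$. If this holds before a step, then $z\in H(b,v)\cap G$ by \eqref{eq:valid}. Hence $v^+$ exists, and the variational inequality for the projection gives $z\in H(b,v^+)$. Consequently, at all times,
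\begin{equation}\label{eq:fejer}
\|v-z\|^2+\|v-b\|^2\le\|b-z\|^2 .
\end{equation}
From $v^+\in H(b,v)$ and $v^+\in G$ we obtain
\begin{equation}\label{eq:grow}
\|v^+-b\|^2\ge\|v-b\|^2+\|v^+-v\|^2,\qquad\|v^+-v\|\ge r .
\end{equation}
This proves (a).

Sum \eqref{eq:fejer} over the passes, including a possibly unfinished last one. The final values of $\|v-b\|^2$ add up to at most $R^2$, which proves (c). By \eqref{eq:grow}, the squared lengths of all steps also add up to at most $R^2=16\kappa^2r^2$. Every step has length at least $r$, so (b) follows.
\end{proof}

\subsection{The control sequence}

We keep weights $w_1,\dots,w_m$, initially all equal to $1$, and write $W=\sum_iw_i$. At time $\tau=1,2,\dots$ we draw an index $i_\tau$ with probabilities
\begin{equation}\label{eq:draw}
\pi_i=\frac12\Bigl(\frac{w_i}W+\frac1m\Bigr).
\end{equation}
We then observe a number $\ell_\tau\in[0,2\Delta]$ and update one weight:
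\begin{equation}\label{eq:weight}
w_{i_\tau}\leftarrow w_{i_\tau}\exp\Bigl(\frac{\ell_\tau}{4m\Delta\,\pi_{i_\tau}}\Bigr).
\end{equation}
The following lemma is a variant of the analysis in \cite{auer}.

\begin{lemma}\label{lem:control}
Let $L\ge\ln m$, and let the numbers $d_{\tau,i}\in[0,2\Delta]$ be determined by the history before $i_\tau$ is drawn. Outside an event of probability at most $me^{-L}$, the following holds for all $T$. If $\ell_\tau\ge d_{\tau,i_\tau}$ for every $\tau\le T$, then
\[
\sum_{\tau\le T}d_{\tau,i}\le8\sum_{\tau\le T}\ell_\tau+16m\Delta L\qquad\text{for all }i\in I .
\]
\end{lemma}

\begin{proof}
Since $\pi_i\ge1/(2m)$, the exponent in \eqref{eq:weight} lies in $[0,1]$. We have $e^h\le1+2h$ on $[0,1]$ and $w_i/\pi_i\le2W$. One update therefore multiplies $W$ by at most $1+\ell_\tau/(m\Delta)$. After $T$ updates,
\begin{equation}\label{eq:logw}
\ln w_i\le\ln W\le\ln m+\frac1{m\Delta}\sum_{\tau\le T}\ell_\tau .
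\end{equation}

Fix $i$. Let $Y_\tau=d_{\tau,i}/(4m\Delta\pi_i)$ if $i_\tau=i$, with $\pi_i$ taken at time $\tau$, and let $Y_\tau=0$ otherwise. Then $Y_\tau\in[0,1]$, and its conditional mean is $d_{\tau,i}/(4m\Delta)$. Since $e^{-h}\le1-h/2$ on $[0,1]$, the process
\[
\exp\Bigl(\sum_{\tau\le T}\Bigl(\frac{d_{\tau,i}}{8m\Delta}-Y_\tau\Bigr)\Bigr)
\]
is a supermartingale. By (F3), outside an event of probability at most $e^{-L}$,
\[
\sum_{\tau\le T}d_{\tau,i}\le8m\Delta\Bigl(L+\sum_{\tau\le T}Y_\tau\Bigr)\qquad\text{for all }T .
\]
If $\ell_\tau\ge d_{\tau,i_\tau}$ for $\tau\le T$, then $\sum_{\tau\le T}Y_\tau\le\ln w_i$. Insert \eqref{eq:logw} and take a union bound over $i$.
\end{proof}

\subsection{The algorithm}\label{sec:alg}

Given a failure probability $\delta\in(0,1/2]$, set
\begin{gather*}
L=44+\lceil2\ln(m\kappa^2/\delta)\rceil,\qquad \lambda=\sqrt{2L},\qquad q=10L,\qquad
J=\Bigl\lceil\frac{\ln(4\sqrt n)}{\ln\lambda}\Bigr\rceil,\\
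\theta_j=\lambda^{-2j},\qquad s_j=\frac{r\lambda^{-j}}{2\sqrt n},\qquad
\Delta=r\Bigl(\frac{\kappa^2}{JL^2}\Bigr)^{1/3},\\
M=1000L^{7/3}m(\kappa J)^{2/3}+6000L^2\kappa^2 .
\end{gather*}
Since $\lambda>e^2$ and $n\ge10$, we have $J\le1+\frac12\ln(4\sqrt n)\le\ln n$.

Start with $v=x^0$ and run the \emph{stages} $j=0,\dots,J-1$. The point $v$ is carried over from each stage to the next. In stage $j$, all tests use $(x,\theta,s)=(x^j,\theta_j,s_{j+1})$. To \emph{visit} $C_i$ means to test $v$ against $C_i$ repeatedly, making the step \eqref{eq:step} after each returned vector, until a test accepts. Stage $j$ proceeds as follows.
\begin{enumerate}
\item Set all weights to $1$, and set $S=0$.
\item Start a pass by setting $b=v$. Visit $C_1,\dots,C_m$ in this order.
\item Complete the pass with $m$ \emph{random visits}. For each of them, draw $i_\tau$ by \eqref{eq:draw}, let $v_\tau$ be the current value of $v$, and visit $C_{i_\tau}$. Then put $\ell_\tau=\min\{2\Delta,\|v-v_\tau\|\}$, apply \eqref{eq:weight}, and add $\ell_\tau$ to $S$.
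\item Let $k$ be the number of quiet passes in this stage so far. Return to step 2 unless
\begin{equation}\label{eq:stop}
mkr\ge\lambda^2(8S+16m\Delta L).
\end{equation}
\item Let $\bar v$ be the mean of the $mk$ points $v_\tau$ from the quiet passes of this stage, and set
\[
x^{j+1}=(1-\theta_j)x^j+\theta_j\bar v .
\]
\end{enumerate}
The output is $x^J$. The method gives up if the two half-spaces in \eqref{eq:step} are disjoint, or if it would exceed $M$ calls. With running sums for $\bar v$, it stores $O(m+n)$ numbers.

\subsection{Convergence speed of the perturbed method}

The parameters reflect two balances. In each stage the bound on the distance to the cores shrinks by $\lambda^2$, while the scale of the cores shrinks only by $\lambda$. After $J$ stages the distance is below the scale, and the iterate is an interior point. Apart from the term with $S$, each stage needs about $\Delta/r$ quiet passes, and the whole run has at most $R^2/\Delta^2$ other passes. Balancing $J\Delta/r$ against $R^2/\Delta^2$ produces the exponent $2/3$.

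\begin{theorem}\label{thm:upper}
Assume \eqref{eq:ball}, $n\ge10$ and $\ln n\le\kappa^2$. For every separation oracle, the method of Section \ref{sec:alg} makes at most
\[
1000L^{7/3}m(\kappa\ln n)^{2/3}+6000L^2\kappa^2
\]
calls. With probability at least $1-\delta$ it returns a point $x^J$ with
\[
B\Bigl(x^J,\frac{\rho}{100\,n\sqrt L}\Bigr)\subseteq C .
\]
\end{theorem}

If $\ln n>\kappa^2$, Proposition \ref{prop:classical} already attains the order \eqref{eq:F}.

\begin{proof}
The bound on the calls holds by construction, because $J\le\ln n$. Also $J\le\kappa^2$, and hence
\begin{equation}\label{eq:J}
J\le(\kappa J)^{2/3}\le\kappa^2 .
\end{equation}

\emph{Step 1: exceptional events.}
By Markov's inequality, $\Prob(\|s_j\zeta\|>\rho/2)\le ns_j^2/(2r)^2\le1/16$. Hence $0\in B(0,\rho/2)[s_j]$ and $z\in C_i[s_j]$ for all $i$ and $j$. In particular, the cores are nonempty. Let
\[
p_{i,j}:=P_{C_i[s_j]}(x^j),\qquad
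D_{i,j}:=\{v:\ (1-\theta_j)x^j+\theta_jv\in C_i[s_{j+1}]\}.
\]
Both are determined at the start of stage $j$, and they are used only in the analysis. The set $D_{i,j}$ is nonempty, closed and convex. Consider the following events.
\begin{enumerate}
\item[(E1)] In some stage $j$, a call for some $C_i$ uses a vector $\zeta$ with $\|s_{j+1}\zeta\|>\rho/2$ or $p_{i,j}+s_{j+1}\zeta\notin C_i$.
\item[(E2)] In some stage $j$, a test against some $C_i$ accepts a point $v\notin D_{i,j}$.
\item[(E3)] In some stage $j$, the exceptional event of Lemma \ref{lem:control} occurs for
\[
d_{\tau,i}:=\min\{2\Delta,\dist(v_\tau,D_{i,j})\}.
\]
\end{enumerate}
There are at most $M$ calls, each with a fresh $\zeta$. As $s_{j+1}=s_j/\lambda$ and $\lambda^2=2L$, Lemma \ref{lem:core}(b) bounds the probability of (E1) by $2Me^{-L}$. Given the past, a test accepts a point outside $D_{i,j}$ with probability at most $0.9^q\le e^{-L}$. So (E2) has probability at most $Me^{-L}$. Finally, (E3) has probability at most $mJe^{-L}\le Me^{-L}$.

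By \eqref{eq:J}, $M\le7000L^3m\kappa^2$. The total probability is therefore at most
\[
4Me^{-L}\le\bigl(28000L^3e^{-L/2}\bigr)\bigl(m\kappa^2e^{-L/2}\bigr)\le\delta ,
\]
since the first factor is less than $1$ for $L\ge44$. From now on we assume that none of the three events occurs.

\emph{Step 2: the distance to the cores.}
We show by induction that all steps satisfy \eqref{eq:valid}, and that every $x^j$ with $j\ge1$ produced by the method satisfies
\begin{equation}\label{eq:inv}
\dist(x^j,C_i[s_j])\le\theta_jr\qquad\text{for all }i\in I .
\end{equation}
Consider stage $j$. We have $(1-\theta_j)\|p_{i,j}-x^j\|\le\theta_jr$. For $j=0$ this holds because $\theta_0=1$, and for $j\ge1$ it follows from \eqref{eq:inv}. Since (E1) does not occur, Lemma \ref{lem:cut} with $p=p_{i,j}$ gives \eqref{eq:valid} for every step of the stage. Thus Lemma \ref{lem:step} applies to the run up to the end of this stage.

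Suppose that the stage is completed. Since (E2) does not occur, every visit to $C_i$ ends at a point of $D_{i,j}$. This has two consequences. First, $\ell_\tau\ge d_{\tau,i_\tau}$ for every random visit. Second, a quiet pass visits every set and stays in $B(b,\Delta)$ by Lemma \ref{lem:step}(a). So in a quiet pass $\dist(v_\tau,D_{i,j})\le2\Delta$ for all $i$, that is, $d_{\tau,i}=\dist(v_\tau,D_{i,j})$.

Now use the convexity of $D_{i,j}$, then $d_{\tau,i}\ge0$, then Lemma \ref{lem:control} and \eqref{eq:stop}:
\[
\dist(\bar v,D_{i,j})
\le\frac1{mk}\sum_{\tau\text{ in quiet passes}}d_{\tau,i}
\le\frac1{mk}\sum_{\tau\text{ in the stage}}d_{\tau,i}
\le\frac{8S+16m\Delta L}{mk}\le\frac r{\lambda^2}.
\]
Lemma \ref{lem:control} is applied here to all random visits of the stage, so it does not matter that quietness is known only at the end of a pass. We conclude that
\[
\dist(x^{j+1},C_i[s_{j+1}])=\theta_j\dist(\bar v,D_{i,j})\le\theta_{j+1}r ,
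\]
which completes the induction.

\emph{Step 3: the method does not give up.}
By Lemma \ref{lem:step}, all steps are well defined. We count the passes begun up to an arbitrary moment. When the most recent pass of a stage began, \eqref{eq:stop} was false. The number of quiet passes before it in that stage is therefore at most
\[
\frac{16LS}{mr}+\frac{32L^2\Delta}r .
\]
By Lemma \ref{lem:step}(b), the values of $S$ in all stages add up to at most $16\kappa^2r$. Add the most recent pass of each stage and the passes that are not quiet. The number of passes begun is then at most
\[
\frac{256L\kappa^2}m+\frac{32JL^2\Delta}r+J+\frac{16\kappa^2r^2}{\Delta^2}
\le\frac{256L\kappa^2}m+49(\kappa JL^2)^{2/3},
\]
where we used the definition of $\Delta$ and \eqref{eq:J}.

A pass has $2m$ visits. Every test except the first one of a visit is preceded by a step, and there are at most $16\kappa^2\le L\kappa^2$ steps. Hence at most
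\[
513L\kappa^2+98m(\kappa JL^2)^{2/3}
\]
tests are begun. Each takes at most $10L$ calls, so the limit $M$ is never reached and all $J$ stages are completed.

\emph{Step 4: exact feasibility.}
Since $\lambda^J\ge4\sqrt n$, we have $\theta_Jr\le s_J/2$. By \eqref{eq:inv} and Lemma \ref{lem:core}(a), $B(x^J,s_J/2)\subseteq C_i$ for every $i$. Since $\lambda^J<4\lambda\sqrt n$,
\[
\frac{s_J}2\ge\frac{\rho}{64\lambda n}\ge\frac{\rho}{100\,n\sqrt L}.\qedhere
\]
\end{proof}

\subsection{Application to the level set scheme}

We return to \eqref{eq:opt}, with feasible set $C$ and optimal value $f^*$, and choose the levels by bisection. An \emph{evaluation} computes the value and one subgradient of one of the functions $f,\varphi_1,\dots,\varphi_m$.

\begin{corollary}\label{cor:level}
Assume \eqref{eq:ball}, $n\ge10$ and $C\subseteq B(x^0,R)$. Let $V>0$ be a known upper bound for $\max_Cf-f^*$, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, one can find $x\in C$ with $f(x)\le f^*+\varepsilon V$ using
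\[
O\Bigl(\Bigl[m\Bigl(\frac{\kappa\ln n}\varepsilon\Bigr)^{2/3}+\frac{\kappa^2}{\varepsilon^2}\Bigr]\ln^{10/3}\frac{m\kappa}{\varepsilon\delta}\Bigr)
\]
evaluations.
\end{corollary}

\begin{proof}
Let $K=\lceil\log_2(2/\varepsilon)\rceil$. We attempt $K+1$ CFPs, each with the parameters $R$ and $\varepsilon\rho/4$ and with failure probability $\delta/(K+1)$. We use Theorem \ref{thm:upper} if $\ln n\le(4\kappa/\varepsilon)^2$, and Proposition \ref{prop:classical} otherwise. Each run is stopped at its bound on the calls, and its output is checked by one sweep. A run that meets a zero subgradient of a violated constraint counts as unsuccessful. This gives the stated number of evaluations.

Let $x^*$ be a minimizer. The ball $x^*+(\varepsilon/4)(B(z,\rho)-x^*)$ lies in $C$, and $f\le f^*+\varepsilon V/4$ on it. Hence, with probability at least $1-\delta$, the run on $C$ and all runs on $C\cap\{f\le t\}$ with $t\ge f^*+\varepsilon V/4$ succeed. Assume this.

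The first run gives some $x\in C$. Put $u=f(x)$ and $l=u-V$. Then repeat the following $K$ times. Attempt the level $t=(l+u)/2$. On success, store the new point as $x$ and set $u=t$. Otherwise set $l=t-\varepsilon V/4$. This preserves $l\le f^*\le f(x)\le u$, and it replaces $u-l$ by at most $(u-l)/2+\varepsilon V/4$. At the end $u-l\le2^{-K}V+\varepsilon V/2\le\varepsilon V$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that in high dimension Theorem \ref{thm:upper} is nearly optimal, and that the random perturbations cannot be omitted. A method knows $m,n,R,\rho$ and $x^0=0$, and may compute without restriction between calls. It \emph{succeeds} if its output lies in $C$.

A method with a projection oracle is a \emph{span method} if all its query points and its output lie in the linear span of the earlier answers. Its control sequence and its coefficients may be random. The heavy ball and surrogate constraint perturbations of \cite{bgk} give span methods when the constraint functions are the distances, or the squared distances, to the sets.

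The proofs use randomly rotated chains as in \cite{ny,ws}. As in \cite{cjjs}, each link of the chain is hidden in one of many constraints. Our chain decays geometrically, and the dimension limits how fast it may decay.

\subsection{Problem formulation}

Let $m\ge2$, and let $N$ be an integer with $1\le N\le\kappa^2/16$. Set
\[
\gamma=\frac{2\sqrt N}\kappa\le\frac12,\qquad\beta=1-\gamma,\qquad
\alpha=\frac{2\rho}\gamma=\frac R{\sqrt N},\qquad\omega=\frac{\rho\beta^N}2 .
\]
For orthonormal vectors $u_1,\dots,u_N$, write $y_k(x)=\ip{u_k}x$ and $y_0(x)\equiv\alpha$. The \emph{links} are the half-spaces
\[
G_k=\{x:\ y_k(x)\ge\beta y_{k-1}(x)-2\omega\},\qquad k=1,\dots,N .
\]
Fix two disjoint subsets of $I$, each of size $m'=\lfloor m/2\rfloor$. Let $I_k$ be the first of them for odd $k$ and the second for even $k$. Given \emph{labels} $i_k\in I_k$, define
\begin{equation}\label{eq:hard}
C_{i,k}=B(0,2R)\cap\bigcap_{l\le k,\ i_l=i}G_l,\qquad C_i=C_{i,N}.
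\end{equation}

\begin{lemma}\label{lem:hard}
The sets \eqref{eq:hard} satisfy \eqref{eq:ball}, and every $x\in C$ has $y_N(x)>\omega$.
\end{lemma}

\begin{proof}
Let $z=\alpha\sum_ku_k$, so that $\|z\|=R$ and $B(z,\rho)\subseteq B(0,2R)$. On $B(z,\rho)$ we have $y_k-\beta y_{k-1}\ge\gamma\alpha-2\rho=0$. This proves \eqref{eq:ball}. For $x\in C$, combining all links gives
\[
y_N(x)\ge\beta^N\alpha-\frac{2\omega}\gamma=\frac{2\omega}\gamma>\omega .\qedhere
\]
\end{proof}

We run a method against a \emph{truncated oracle}. This oracle has a state $k$, initially $0$. On a call $(i,x)$ it first raises $k$ by one if $k<N$ and $i=i_{k+1}$. It then answers $P_{C_{i,k}}(x)$, and we say that this answer is given in state $k$.

\begin{lemma}\label{lem:trunc}
If an answer $p$ given in state $k$ satisfies
\begin{equation}\label{eq:hidden}
|y_l(p)|\le\omega\qquad\text{for all }l>k,
\end{equation}
then it is the true projection onto $C_i$. If the final state is $k<N$ and the output satisfies \eqref{eq:hidden} or lies outside $B(0,2R)$, then the output is not in $C$.
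\end{lemma}

\begin{proof}
After the state has been updated, either $k=N$ or $i\ne i_{k+1}$, because consecutive labels differ. So every link $G_l$ of $C_i$ that is missing from $C_{i,k}$ has $l\ge k+2$. For such $l$, \eqref{eq:hidden} gives $y_l(p)\ge-\omega\ge\beta y_{l-1}(p)-2\omega$. Hence $p\in C_i\subseteq C_{i,k}$, and $p$ is also the projection onto $C_i$. The second claim follows from Lemma \ref{lem:hard}.
\end{proof}

\begin{lemma}\label{lem:labels}
Let the labels $i_k$ be uniform on $I_k$ and independent of each other, of the vectors $u_l$, and of the random choices of the method. With at most $m'N/16$ calls, the truncated oracle reaches state $N$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
Call $k$ \emph{fast} if state $k$ is reached within $m'/8$ calls after state $k-1$ is reached. Fix the vectors, the random choices of the method, and $i_1,\dots,i_{k-1}$. As long as the state is below $k$, the answers do not depend on the remaining labels. So $k$ is fast only if $i_k$ belongs to a fixed list of at most $m'/8$ indices. This has probability at most $1/8$.

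If state $N$ is reached within $m'N/16$ calls, at least $N/2$ values of $k$ are fast. The expected number of fast values is at most $N/8$, and Markov's inequality gives the claim.
\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $\kappa\ge4$. Suppose that a method makes at most $Q$ calls and succeeds with probability at least $1/2$ on every instance satisfying \eqref{eq:ball}.
\begin{enumerate}
\item[(a)] If it is deterministic, uses a projection oracle, and $n\ge m\kappa^2$, then $Q\ge m\kappa^2/96$.
\item[(b)] If it is a span method and $n\ge\kappa^2$, then $Q\ge m\kappa^2/1536$.
\item[(c)] If it uses a projection oracle and $n\ge(256\kappa^2\ln(m\kappa))^2$, then
\[
Q\ge\frac m{1536}\min\{\kappa^2,(\kappa\ln n)^{2/3}\}.
\]
\item[(d)] If it works with every separation oracle and $n$ is as in (c), then $Q\ge\kappa^2/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
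We use $m'\ge m/3$, and $\lfloor h\rfloor\ge h/2$ for $h\ge1$.

(a) Let $N=\lfloor\kappa^2/16\rfloor$ and suppose that $Q<m'N$. We build the instance during the run. In state $k$, wait until every index of $I_{k+1}$ has been called in this state, and declare the last of these indices to be $i_{k+1}$. At that moment choose the unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to all earlier answers.

Each increase of the state takes at least $m'$ calls, so the final state is some $k<N$. Let $i_{k+1}$ be an index of $I_{k+1}$ that was not called in this state, and choose the later labels $i_l\in I_l$ arbitrarily. Choose the remaining vectors orthogonal to all answers and to the output. This is possible because $Q+1+N\le mN\le n$. The run is then exactly the run against the truncated oracle of this instance, and \eqref{eq:hidden} holds throughout. By Lemma \ref{lem:trunc} the method fails. Hence $Q\ge m'N\ge m\kappa^2/96$.

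(b) Take the same $N$, fixed vectors $u_k$ and random labels, and suppose that $Q\le m'N/16$. Let $E_k$ be the span of $u_1,\dots,u_k$. The orthogonal projection onto $E_k$ maps $C_{i,k}$ into itself, so $P_{C_{i,k}}$ maps $E_k$ into $E_k$. By induction and Lemma \ref{lem:trunc}, all answers in state $k$ lie in $E_k$ and are true projections. The output lies in $E_k$ for the final state $k$.

By Lemmas \ref{lem:trunc} and \ref{lem:labels}, the method succeeds with probability at most $1/4$ on average over the labels, a contradiction. Hence $Q>m'N/16\ge m\kappa^2/1536$.

(c) Let
\[
N=\bigl\lfloor\min\{\kappa^2/16,\ (\kappa\ln n/16)^{2/3}\}\bigr\rfloor\ge1
\]
and suppose that $Q\le m'N/16$. Since $\gamma\le1/2$,
\[
\beta^N\ge e^{-2\gamma N}=e^{-4N^{3/2}/\kappa}\ge n^{-1/4},\qquad\text{so}\qquad\omega\ge\tfrac12\rho\,n^{-1/4}.
\]
Choose the labels at random and, independently, a uniformly random orthonormal system $u_1,\dots,u_N$.

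Fix $l$ and the number of a call. Condition on the labels, the random choices of the method, and $u_1,\dots,u_{l-1}$. These data determine whether this call is answered in a state below $l$. If it is, they also determine the answer $p$, and $\|p\|\le2R$. The vector $u_l$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By (F4), the conditional probability that $|y_l(p)|>\omega$ is at most
\[
2\exp\Bigl(-\frac{n\omega^2}{16R^2}\Bigr)\le2\exp\Bigl(-\frac{\sqrt n}{64\kappa^2}\Bigr)\le\frac2{(m\kappa)^4}.
\]
The same estimate applies to the output if it lies in $B(0,2R)$.

There are at most $(Q+1)N\le mN^2\le m\kappa^4/256$ such events. So \eqref{eq:hidden} is violated with probability at most $1/128$. By Lemmas \ref{lem:trunc} and \ref{lem:labels}, the average success probability is at most $1/4+1/128<1/2$, a contradiction. Hence $Q>m'N/16$, which gives the claim.

(d) This is the classical construction of \cite{ny}; we include the argument. Let $N=\lfloor\kappa^2/4\rfloor$, take a uniformly random orthonormal system, and set
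\[
C_1=\{x\in B(0,2R):\ y_k(x)\ge\rho\text{ for }k=1,\dots,N\},\qquad C_2=\dots=C_m=\R^n .
\]
Then \eqref{eq:ball} holds with $z=2\rho\sum_ku_k$. For $x\notin C_1$, the oracle returns $x/\|x\|$ if $\|x\|>2R$. Otherwise it returns $-u_k$ for the least $k$ with $y_k(x)<\rho$.

Suppose that $Q<N$. By adding idle calls we may assume that there are exactly $N-1$ calls, at points $x_1,\dots,x_{N-1}$. Denote the output by $x_N$. Simulate the run by answering call $t$ as if $y_t(x_t)<\rho$ were true. For fixed random choices of the method, $x_t$ then depends only on $u_1,\dots,u_{t-1}$. By (F4), the probability that some $x_t\in B(0,2R)$ has $y_t(x_t)\ge\rho$ is at most $N\exp(-n/(16\kappa^2))<1/2$. Outside this event the simulation is correct and $x_N\notin C_1$. Hence $Q\ge N\ge\kappa^2/8$.
\end{proof}

\begin{corollary}
Let $m\ge2$, $\kappa\ge4$ and $n\ge(256\kappa^2\ln(m\kappa))^2$. Let $Q^*$ be the least number of separation calls with which a randomized method succeeds with probability at least $1/2$, for every instance satisfying \eqref{eq:ball} and every separation oracle. There are absolute constants $c_1,c_2>0$ such that
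\[
c_1F(m,\kappa,n)\le Q^*\le c_2F(m,\kappa,n)\ln^{7/3}(m\kappa).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} with $\delta=1/2$ if $\ln n\le\kappa^2$, and from Proposition \ref{prop:classical} otherwise. The lower bound follows from Theorem \ref{thm:lower}(c) and (d), since a projection oracle provides a separation oracle.
\end{proof}

\section{Conclusions}

For high-dimensional feasibility problems whose solution set contains a ball, we determined the number of separation calls needed for exact feasibility, up to a power of $\ln(m\kappa)$. Deterministic methods and span methods need on the order of $\kappa^2$ sweeps in the worst case. If $m\ge\kappa^{4/3}$ and $\ln n\le\kappa^2$, Gaussian perturbations, surrogate constraint steps and an adaptive control together reduce this to about $(\kappa\ln n)^{2/3}$ sweeps. In this regime, and for $n$ as in Theorem \ref{thm:lower}(c), metric projections can save at most a further power of $\ln(m\kappa)$.

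These are worst-case statements, and they do not conflict with the savings observed in \cite{bgk} on particular problems. Our constants are large and we have not tested the method numerically. The results here do not determine the remaining logarithmic factor, the complexity in low dimension, or the complexity with metric projections when $m<\kappa^{4/3}$.

\end{document}
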